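\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A Single Hamiltonian Trajectory]{Ergodicity of a Single Hamiltonian Trajectory for Spiked Tensor Posteriors in High Dimensions}
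\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each step of Hamiltonian Monte Carlo follows a geodesic of the Jacobi metric, and the usual convergence guarantees rely on redrawing the momentum between steps. We determine what one geodesic achieves. Our targets are posteriors of spiked tensor models with a matrix observation, at least one observation of higher order, and a smooth, possibly multimodal, product prior with Gaussian-type tails. The trajectory starts from a posterior sample, observables involve finitely many coordinates, and the dimension tends to infinity before time does. In this regime we prove that the flow forgets its starting point exactly down to the largest fixed point of the scalar state evolution. When the fixed point is unique, averages along one trajectory converge to posterior expectations, so the ergodic hypothesis holds. Otherwise it can fail, even though sectional curvatures in random planes concentrate at a positive value. The main step is a mixing theorem for a generalized Langevin equation whose noise may be determined by its own past.
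\end{abstract}

\maketitle

\section{Introduction}

A Bayesian analysis usually ends with an integral $I=\int f\,d\pi$ against a posterior $\pi\propto e^{-V}$ on $\RR^d$. Hamiltonian Monte Carlo (HMC) \cite{DKPR87} estimates it by averaging $f$ over points obtained by repeatedly drawing a Gaussian momentum and solving Hamilton's equations. Holmes, Rubinstein-Salzedo and Seiler \cite{HRS14} studied this procedure through the Jacobi metric, in which every step is a geodesic. They showed that for well-conditioned Gaussian targets the sectional curvatures in random planes concentrate at a positive value as $d\to\infty$. They also found positive curvature numerically for a nonlinear least squares posterior, and proposed curvature as a convergence diagnostic.

In that picture, each new momentum puts the chain on a new geodesic of a new manifold. How much of the work is done by the geodesics themselves? Does a single one explore $\pi$ when $d$ is large? If not, what does it remember, and can the curvature detect this? We answer these questions for a standard family of nonlinear least squares posteriors.

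\subsection{Main Contribution}
We consider spiked tensor models \cite{LML17,SBC20} that contain a matrix observation and an observation of order at least three. The prior is a product of smooth densities with Gaussian-type tails and any number of modes. We draw one posterior sample and one momentum, and follow the Hamiltonian flow with no further randomness. We let $d\to\infty$ first and then let time tend to infinity.

Each model has a scalar \emph{state evolution} map, with smallest and largest fixed points $r_-$ and $r_+$. Theorem~\ref{thm:mix} identifies the long-time correlation of every function of finitely many coordinates in terms of $r_+$. Theorem~\ref{thm:error} deduces that, if $r_-=r_+$, averages of such functions along the trajectory converge to their posterior expectations. The number of points needed does not grow with $d$, and any spacing between the points will do.

These results are not perturbative. The anharmonicity of the prior may be arbitrarily strong, and the coupling between coordinates may be arbitrarily weak, although the uncoupled system is integrable. Beyond the requirement $r_-=r_+$, the coupling may also be large. We give an example with $r_-<r_+$ in which the estimate is inconsistent while the curvature in random planes is positive. We do not obtain rates of convergence.

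\subsection{Background}
Quantitative guarantees for HMC, from coupling bounds \cite{BEZ20} to the accelerated bounds of \cite{LW22,MSWW26,BR26,Obe26}, use fresh momenta together with a convexity assumption or a functional inequality. They provide rates in finite dimension, but they say nothing about one trajectory. Samplers designed around a single energy level either assume the ergodic hypothesis \cite{VG21} or put noise back into the dynamics \cite{RDSS22,RS23}.

That hypothesis is known for few smooth systems. Khinchin's theorem \cite{Khi49} concerns sums over all coordinates, which are nearly constant, and it applies to integrable systems as well. For observables that do fluctuate, ergodicity is known for infinite harmonic systems \cite{LL75}, and for a small nonlinear system coupled to a prescribed harmonic bath \cite{JP98}. In our setting every coordinate is nonlinear, and its bath consists of the other coordinates. To our knowledge, mixing has not previously been proved for such a system.

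We reduce the problem to one coordinate by the cavity method \cite{MPV87}. Rigorous mean-field limits for Langevin and gradient dynamics appear in \cite{BDG06,DS20,CCM21}, and Hamiltonian spherical spin glasses are studied at a physical level in \cite{CLN17}. For a Gaussian prior our limit reduces to a closed mode-coupling equation. For equations of that kind, the existence of the long-time limit and its description as a largest fixed point were studied in \cite{Fra14,GS95}. Sections~\ref{sec:spectrum} and~\ref{sec:error} follow the spirit of those papers, but for other priors there is no closed equation.

The principal difficulty is then to prove mixing for a nonlinear oscillator in a bath about which little is known. The theorems of \cite{JP98,HO07} treat noise whose past does not determine its future, and we cannot guarantee this. We use Hopf's argument in the form given in \cite{Bab02,Cou07}, and construct stable and unstable directions by controlling low frequencies, an idea modelled on \cite{HM06}. Our control has to anticipate the noise. The new point is that it anticipates so little that its Skorokhod integral exists, in spite of the possible exponential separation of trajectories.

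In \S\ref{sec:hamiltonian} we state the results, and in \S\ref{sec:curvature} we compute the curvature. We derive the limit process in \S\ref{sec:limit}, study its noise in \S\ref{sec:spectrum}, and prove that it mixes in \S\ref{sec:mixing}. The proofs are completed in \S\ref{sec:error}, and \S\ref{sec:examples} contains examples.

\section{Hamiltonian Mechanics}\label{sec:hamiltonian}

A model is specified by a prior $\rho=e^{-u(x)}dx$ on $\RR$ and a polynomial $\xi(r)=\sum_{k=1}^Kc_kr^k$.

\begin{ass}\label{ass}
(i) The function $u$ is $C^3$, its derivatives $u''$ and $u'''$ are bounded, and $\liminf_{|x|\to\infty}u''(x)>0$.
(ii) We have $K\ge3$, all $c_k\ge0$, $c_2>0$ and $c_K>0$.
\end{ass}

Draw $q^*\sim\rho^{\otimes d}$ and observe
\[
Y=F(q^*)+W,\qquad F(q)=\big(\sqrt{c_k}\,d^{-(k-1)/2}q^{\otimes k}\big)_{k\le K},
\]
where $W=(W_k)$ has independent standard Gaussian entries. Note that $F(q)\cdot F(q')=d\,\xi(q\cdot q'/d)$. The posterior is $\pi_Y\propto e^{-V}$, with
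\[
V(q)=\sum_{i=1}^du(q_i)+\frac12|Y-F(q)|^2 .
\]
Given $Y$, draw $(q_0,p_0)\sim\pi_Y\otimes\mcN(0,I_d)$ and solve
\begin{equation}\label{eq:ham}
\dot q_t=p_t,\qquad \dot p_t=-\nabla V(q_t).
\end{equation}
The process $(q_t,p_t,Y)$ is stationary. Expectations are over the data and the initial condition.

Next we define the state evolution. For $\gamma\ge0$, let $x\sim\rho^{\otimes m}$, $Z\sim\mcN(0,I_m)$ and $y=\gamma x+\sqrt\gamma Z$. For $f\in L^2(\rho^{\otimes m})$ put
\[
Q_f(\gamma)=\EE\big[\EE(f(x)\mid y)^2\big].
\]
This is continuous and nondecreasing in $\gamma$. Write $\psi$ for $Q_f$ when $m=1$ and $f(x)=x$, and let $r_0=\int x^2d\rho$. We have $\psi<r_0$ and $\psi'=\EE[\Var(x\mid y)^2]>0$. Since $u$ is a bounded perturbation of a uniformly convex function, $\rho$ and the conditional laws of $x$ given $y$ satisfy a common Poincar\'e inequality. Thus $\Var(x\mid y)$, which is the derivative of $y\mapsto\EE(x\mid y)$, is uniformly bounded.

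Let $r_-\le r_+$ be the smallest and largest solutions in $[0,r_0]$ of
\begin{equation}\label{eq:se}
r=\psi(\xi'(r)),
\end{equation}
and put $\gamma_\pm=\xi'(r_\pm)$. Below, $f(q)$ means $f$ applied to the first $m$ coordinates of $q$, and $m$ is fixed.

\begin{thm}\label{thm:mix}
Under Assumption~\ref{ass}, for every $f\in L^2(\rho^{\otimes m})$,
\[
\lim_{t\to\infty}\lim_{d\to\infty}\EE[f(q_0)f(q_t)]=Q_f(\gamma_+).
\]
Moreover $q_0\cdot q_t/d$ converges in probability to a deterministic limit $C(t)$, and $C(t)\to r_+$ as $t\to\infty$.
\end{thm}

\begin{thm}\label{thm:error}
Under Assumption~\ref{ass}, fix $\tau>0$ and $f\in L^2(\rho^{\otimes m})$, and let
\[
I=\int f\,d\pi_Y,\qquad\widehat I=\frac1T\sum_{j=1}^Tf(q_{j\tau}).
\]
Then
\begin{equation}\label{eq:exact}
\lim_{T\to\infty}\lim_{d\to\infty}\big(\EE(\widehat I-I)^2+\EE I^2\big)=Q_f(\gamma_+),
\qquad \liminf_{d\to\infty}\EE I^2\ge Q_f(\gamma_-).
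\end{equation}
In particular, if \eqref{eq:se} has a unique solution, then
\[
\lim_{T\to\infty}\limsup_{d\to\infty}\EE(\widehat I-I)^2=0 .
\]
\end{thm}

Take $f(x)=x$ and use exchangeability. The identity in \eqref{eq:exact} then says that one trajectory estimates the posterior mean with mean square error $o(1)$ per coordinate if and only if $\frac1d\EE|\int q\,d\pi_Y|^2\to r_+$. A start whose density with respect to $\pi_Y$ is at most $A$ multiplies all mean square errors by at most $A$.

\section{Curvature}\label{sec:curvature}

Throughout, $B$ denotes a constant independent of $d$, which may change from line to line and may depend on a fixed time horizon. For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in probability.

The pairs $(q_0,Y)$ and $(q^*,Y)$ have the same law, so we may and do take $q_0=q^*$. Let $\mcG$ be the convex set of $(q^*,p_0,W)$ on which $|q^*|$, $|p_0|$ and the multilinear operator norms of the $W_k$ are at most $A\sqrt d$. For large $A$, a net argument shows that $\PP(\mcG^c)$ is exponentially small. Put
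\[
C_d(t)=\EE[q_0\cdot q_t]/d,\qquad J(t,s)=\partial q_t/\partial p_s .
\]

\begin{lem}\label{lem:conc}
On $\mcG$ we have $|q_t|+|p_t|\le B\sqrt d$ for all $t$. On any ball of radius $B\sqrt d$, the $j$th derivative of $V(q)-\sum u(q_i)$ has operator norm at most $Bd^{1-j/2}$, for $j=1,2,3$. For fixed $s$ and $t$,
\[
\frac{q_t\cdot q_s}d=C_d(t-s)+o(1),\qquad
\frac{\Tr J(t,s)}d=\frac{q_t\cdot p_s}d+o(1)=-C_d'(t-s)+o(1).
\]
The functions $C_d$ are precompact in $C^2_{\rm loc}$, and $C_d(0)=r_0$, $C_d''(0)=-1$.
\end{lem}

\begin{proof}
Up to a term independent of $q$,
\[
V(q)=\sum u(q_i)+\tfrac d2\xi(|q|^2/d)-d\,\xi(q\cdot q^*/d)-W\cdot F(q).
\]
The derivative bounds follow by inspection. The second term has degree $2K$ and dominates the last two, which have degree $K$. Conservation of energy therefore gives the first claim.

On these balls $\Hess V$ and $\nabla F$ have bounded operator norm. By Gronwall's inequality, $(q_t,p_t)$ is a $B$-Lipschitz function of $(q^*,p_0,W)$ on $\mcG$. Extend it to a Lipschitz function on the whole space, with values in the same ball. The Poincar\'e inequality for the product law of $(q^*,p_0,W)$ gives concentration of $q_t\cdot q_s/d$ and $q_t\cdot p_s/d$. By stationarity these have bounded second moments, so the extension changes their means by $o(1)$.

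For the trace we may take $s=0$, by stationarity. Apply the Gaussian inequality
\[
\EE(p\cdot X-\operatorname{div}_pX)^2\le\EE|X|^2+\EE\|\nabla_pX\|_{\rm HS}^2
\]
to the extension $X$ of $q_t$. The right side is at most $Bd$.

Finally, $C_d$ is the Fourier transform of a measure with mass $r_0$, second moment $\EE|p_0|^2/d=1$ and fourth moment $\EE|\nabla V(q^*)|^2/d\le B$.
\end{proof}

The lemma and its proof are unchanged if we keep only $d-m$ coordinates and the data that involve them alone.

A trajectory with energy $h$ is, up to parametrization, a geodesic of the Jacobi metric $2(h-V)\langle\cdot,\cdot\rangle$. The following extends the Gaussian computation of \cite{HRS14} to our posteriors.

\begin{prop}\label{prop:curv}
Let $v,w$ be an independent, uniformly random orthonormal pair. For fixed $t$, the sectional curvature of the Jacobi metric at $q_t$ satisfies
\[
d^2\Sec(v,w)\longrightarrow\varkappa:=\int(u')^2d\rho+\xi'(r_0)>0\quad\text{in probability}.
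\]
\end{prop}

\begin{proof}
Take $t=0$. Pin's formula \cite{Pin75} reads
\[
\Sec(v,w)=\frac{\Hess V(v,v)+\Hess V(w,w)}{|p_0|^4}
+\frac{3(\nabla V\cdot v)^2+3(\nabla V\cdot w)^2-|\nabla V|^2}{|p_0|^6}.
\]
At $q^*$ we have
\[
\nabla V=u'(q^*)-\nabla F\tp W,\qquad \Delta V=\sum u''(q_i^*)+\|\nabla F\|_{\rm HS}^2-W\cdot\Delta F.
\]
Here $\nabla F\tp\nabla F=\xi'(r)I+\xi''(r)q^*q^{*\mathsf T}/d$ with $r=|q^*|^2/d$, and $|\Delta F|=O(1)$. Since $\int u''d\rho=\int(u')^2d\rho$, both $|\nabla V|^2/d$ and $\Delta V/d$ tend to $\varkappa$. As $\Hess V$ is bounded on $\mcG$, we get $\Hess V(v,v)\to\varkappa$ and $\nabla V\cdot v=O(1)$, and likewise for $w$. The limit is $2\varkappa-\varkappa$.
\end{proof}

\section{The High-Dimensional Limit}\label{sec:limit}

Let $M$ be an even, positive definite $C^2$ function, and write $R=-M'$. Let $\zeta$ be a centered stationary Gaussian process with covariance $M$; it has continuous paths. Take $x_0\sim\rho$, $p_0\sim\mcN(0,1)$ and $\zeta$ independent. The \emph{generalized Langevin equation} is
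\begin{equation}\label{eq:gle}
\dot x_t=p_t,\qquad\dot p_t=-u'(x_t)-\int_0^tM(t-s)p_s\,ds+\zeta_t,\qquad t\in\RR .
\end{equation}
It has a unique solution because $u'$ is Lipschitz. Integration by parts turns it into
\begin{equation}\label{eq:gle2}
\ddot x_t=-u'(x_t)-M(0)x_t+M(t)x_0+\int_0^tR(t-s)x_s\,ds+\zeta_t .
\end{equation}
Define
\[
\Phi_t(x_0,p_0,\zeta)=(x_t,p_t,\zeta^t),\qquad \zeta^t_s=\zeta_{t+s}-\int_0^tM(t+s-r)p_r\,dr .
\]
The next fact is classical \cite{Zwa73}.

\begin{lem}\label{lem:stat}
The maps $\Phi_t$ form a measure-preserving group.
\end{lem}

\begin{proof}
The group law follows from uniqueness for \eqref{eq:gle}. Suppose first that $M(t)=\sum_jw_j^2\cos\omega_jt$ is a finite sum, so that $\zeta_t=\sum_jw_j(a_j\cos\omega_jt+b_j\sin\omega_jt)$ with standard Gaussians $a_j,b_j$. Then $\Phi_t$ is induced by
\[
\dot x=p,\quad\dot p=-u'(x)+\sum w_ja_j,\quad\dot a_j=\omega_jb_j-w_jp,\quad\dot b_j=-\omega_ja_j .
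\]
This flow preserves volume and $u(x)+\frac12p^2+\frac12\sum(a_j^2+b_j^2)$. In general, approximate the spectral measure of $M$ weakly by finitely supported measures with bounded second moments. The noises converge in law, locally uniformly, and $\Phi_t$ is jointly continuous in $(M,x_0,p_0,\zeta)$.
\end{proof}

\begin{prop}\label{prop:limit}
There is a unique positive definite $C^2$ function $C$ such that the solution of \eqref{eq:gle} with
\begin{equation}\label{eq:self}
M(t)=\xi'(C(t))
\end{equation}
satisfies $\EE[x_0x_t]=C(t)$. As $d\to\infty$, we have $C_d\to C$, and the first $m$ coordinates of $(q_t)_{t\ge0}$ converge in law, locally uniformly, to $m$ independent copies of this solution.
\end{prop}

\begin{proof}
Pass to a subsequence along which $C_d\to C$ in $C^2_{\rm loc}$, and define $M$ by \eqref{eq:self}. We work on $\mcG$ and on a fixed time interval.

\emph{Step 1: removing $m$ coordinates.} Write $q=(x,\hat q)$ with $x\in\RR^m$. Sort the entries of $Y$ by how many of their indices are at most $m$.

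Entries with no such index define, together with the prior, a potential $V^0(\hat q)$. Let $z_t$ be its Hamiltonian trajectory from $(\hat q_0,\hat p_0)$. In this proof $J$ refers to $z$.

Entries with exactly one such index, equal to $i$, form a vector $q_i^*\Lambda(\hat q^*)+W^i$, where
\begin{equation}\label{eq:Lambda}
\Lambda(\hat q)\cdot\Lambda(\hat q')=\xi'(\hat q\cdot\hat q'/d).
\end{equation}
The $W^i$ are independent of one another, of $z$, and of the initial values of $(x,\dot x)$. Put $w_i(\hat q)=W^i\cdot\Lambda(\hat q)$. On balls of radius $B\sqrt d$,
\[
\|\nabla\Lambda\|\le Bd^{-1/2},\qquad|\nabla w_i|\le B,\qquad\|\Hess w_i\|\le Bd^{-1/2}.
\]

Entries with at least two such indices contribute two kinds of terms to $V$. Those not involving $W$ have gradient $O(1/d)$ for bounded $x$. The others form a finite sum of monomials in $x$ times functions $w_\alpha(\hat q)$. These satisfy $|\nabla w_\alpha|\le Bd^{-1/2}$, and $w_\alpha(z_t)$ is, given $z$, a centered Gaussian with variance at most $B/d$.

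\emph{Step 2: the response of the other coordinates.} By stationarity $\sup_t|x_t|\le|x_0|+\int|\dot x|=O(1)$. The difference $b_t=\hat q_t-z_t$ has zero initial data and satisfies
\[
\ddot b=-\nabla V^0(z+b)+\nabla V^0(z)+\sum_ix_i\nabla w_i(z+b)+O(d^{-1/2}).
\]
Gronwall's inequality gives $|b|+|\dot b|=O(1)$. Hence the overlaps in Lemma~\ref{lem:conc} have the same limits for $z$ as for $q$. Also, we may replace $\nabla w_i(z+b)$ by $\nabla w_i(z)$ above. The solution of the linearized equation is
\[
\tilde b_t=\sum_i\int_0^tJ(t,s)\nabla w_i(z_s)\,x_i(s)\,ds .
\]
Given $z$, the vector $J(t,s)\nabla w_i(z_s)$ is Gaussian with covariance at most $(B/d)I$. Therefore $\int\|\tilde b_t\|_{\ell^4}^2dt=O(d^{-1/2})$. By Lemma~\ref{lem:conc} and the bound on $u'''$,
\[
|\nabla V^0(z+\tilde b)-\nabla V^0(z)-\Hess V^0(z)\tilde b|\le B\|\tilde b\|_{\ell^4}^2+Bd^{-1/2}|\tilde b|^2 .
\]
Another application of Gronwall's inequality gives $\sup_t|b_t-\tilde b_t|=O(d^{-1/2})$.

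\emph{Step 3: the force on $x_i$.} Up to errors that are $o(1)$ in $L^1(dt)$, this force is
\[
-u'(x_i)+x_i(0)\,\xi'(z_0\cdot z_t/d)-x_i\,\xi'(|z_t|^2/d)+w_i(z_t)+\nabla w_i(z_t)\cdot\tilde b_t .
\]
Given $z$, the $w_i(z_t)$ are independent Gaussian processes with covariance $\xi'(z_t\cdot z_s/d)\to M(t-s)$. Their increments have variance at most $B|t-s|^2$. So they converge in law to independent copies of $\zeta$.

The last term involves the quadratic forms $\nabla w_i(z_t)\cdot J(t,s)\nabla w_j(z_s)$ in $(W^i,W^j)$. Their matrices have rank at most $d$ and norm at most $B/d$, so their conditional variances are at most $B/d$. Differentiating \eqref{eq:Lambda} shows that their conditional means are
\[
\delta_{ij}\Big(\xi''(z_t\cdot z_s/d)\frac{\Tr J(t,s)}d+O(1/d)\Big)\longrightarrow\delta_{ij}R(t-s).
\]
The forms are bounded on $\mcG$, so they also converge in $L^1(ds\,dt)$. Thus $x_i$ satisfies \eqref{eq:gle2}, with noise $w_i(z_t)$, up to an error $o(1)$ in $L^1(dt)$. Gronwall's inequality gives the convergence in law. Since $x_i(t)\sim\rho$ for every $d$, second moments converge too, and $C(t)=\EE[x_0x_t]$.

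\emph{Step 4: uniqueness.} Let $C^1,C^2$ be two solutions, and interpolate linearly between their kernels $M^1,M^2$, with parameter $\theta$. The functional derivatives $\partial x_t/\partial\zeta_s$ and $\partial^2x_t/\partial\zeta_s\partial\zeta_{s'}$ are bounded on bounded time intervals, because $u''$ and $u'''$ are. With $\Delta M=M^1-M^2$, Gaussian interpolation gives
\begin{align*}
\frac{d}{d\theta}\EE[x_0x_t]={}&\frac12\int_0^t\!\!\int_0^t\Delta M(s-s')\,\EE\Big[x_0\frac{\partial^2x_t}{\partial\zeta_s\partial\zeta_{s'}}\Big]ds\,ds'\\
&-\int_0^t\!\!\int_0^s\Delta M(s-r)\,\EE\Big[x_0p_r\frac{\partial x_t}{\partial\zeta_s}\Big]dr\,ds .
\end{align*}
Hence $|C^1-C^2|(t)\le B\int_0^t|\Delta M|\le B\int_0^t|C^1-C^2|$, and $C^1=C^2$. So the whole sequence converges.
\end{proof}

\section{The Spectrum of the Noise}\label{sec:spectrum}

Let $C$ and $M$ be as in Proposition~\ref{prop:limit}, with spectral measures $\mu$ and $\nu$. By \eqref{eq:self},
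\begin{equation}\label{eq:nu}
\nu=\sum_kkc_k\,\mu^{*(k-1)}.
\end{equation}
We show that the matrix observation rules out singular spectrum away from zero, and that the observation of order $K$ fills all frequencies. For $\re z>0$, write $\widetilde g(z)=\int_0^\infty e^{-zt}g(t)\,dt$.

\begin{prop}\label{prop:spec}
We have $\mu=r_\infty\delta_0+S_C(\omega)d\omega$ and $\nu=\xi'(r_\infty)\delta_0+S(\omega)d\omega$ for some $r_\infty\ge0$ and some densities $S_C,S$. Moreover
\begin{equation}\label{eq:bath}
\sup_{\re z>0}|\widetilde R(z)|<\infty,\qquad S(\omega)\ge\exp\big(-B(1+|\omega|^{7/4})\big)\quad\text{a.e.}
\end{equation}
\end{prop}

\begin{proof}
Let $\chi(z)=r_0-z\widetilde C(z)$, the Laplace transform of $-C'$. By Lemma~\ref{lem:stat}, $x_t$ is independent of $\zeta^t$. Since $\EE[x_tp_r]=-C'(t-r)$, this gives
\[
\EE[x_t\zeta_s]=-\int_0^tM(s-r)C'(t-r)\,dr\qquad(s\in\RR).
\]
Taking Laplace transforms in $t$, we get $\EE[\widetilde x(z)\zeta_s]=\chi(z)\EE[\widetilde\zeta(z)\zeta_s]$ for every $s$. By Cauchy--Schwarz, $\EE|\widetilde x|^2\ge|\chi|^2\EE|\widetilde\zeta|^2$. Now $\EE|\widetilde x(z)|^2=\re\widetilde C(z)/\re z$, and similarly for $\zeta$. Therefore
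\begin{equation}\label{eq:bessel}
\re\widetilde C(z)\ge|\chi(z)|^2\re\widetilde M(z).
\end{equation}
The two real parts are the Poisson integrals of $\pi\mu$ and $\pi\nu$, and $\nu\ge2c_2\mu$. It follows that $|\chi|^2\le1/(2c_2)$.

Thus $\widetilde C=(r_0-\chi)/z$ is bounded near every point $i\omega\ne0$, and $\mu$ is absolutely continuous away from $0$. The form of $\nu$ follows from \eqref{eq:nu}. Next, $R=-\xi''(C)C'$, and $\xi''(C)$ is the Fourier transform of a positive measure of mass $\xi''(r_0)$. So $\widetilde R$ is an integral of vertical translates of $\chi$ against that measure, and it is bounded.

For the lower bound, let $j=K-1\ge2$ and $\sigma=S_C^{*j}$. This function is lower semicontinuous, and it is not zero because $C''(0)=-1$. By \eqref{eq:nu} and the boundary values of \eqref{eq:bessel},
\begin{equation}\label{eq:loop}
S\ge Kc_K\sigma,\qquad S_C\ge Kc_K|\chi(i\omega)|^2\sigma\quad\text{a.e.}
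\end{equation}
Since $\chi$ is bounded, holomorphic and not identically zero,
\begin{equation}\label{eq:log}
\int\frac{\big|\log|\chi(i\omega)|\big|}{1+\omega^2}\,d\omega<\infty .
\end{equation}
In particular $S_C>0$ almost everywhere on the open symmetric set $O=\{\sigma>0\}$. So $O$ contains every sum of $j$ of its points. If $O$ contains an interval of radius $\eps$ about $a$, it therefore contains one of radius $j\eps$ about $0$ (for even $j$) or about $a$ (for odd $j$). Iterating, $O=\RR$. Hence
\[
A(L)=\max\Big(0,-\log\min_{|\omega|\le L}\sigma(\omega)\Big)
\]
is finite for every $L$.

By \eqref{eq:log}, for a large $B$ and all $L\ge1$, the set $E=\{|\omega|\le L:|\chi(i\omega)|<e^{-BL}\}$ has measure at most $L/(4j^2)$. Let $|\omega|\le3jL/4$. In the integral defining $\sigma(\omega)$, restrict $\omega_1,\dots,\omega_{j-1}$ to lie within $L/(4j)$ of $\omega/j$, and put $\omega_j=\omega-\sum_{i<j}\omega_i$. Then all $|\omega_i|\le L$, and on at least half of this cube no $\omega_i$ lies in $E$. Using \eqref{eq:loop} for each factor, we obtain
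\[
A(3jL/4)\le jA(L)+BL .
\]
Since $(3j/4)^{7/4}>j$ for $j\ge2$, induction gives $A(L)\le BL^{7/4}$ for $L\ge1$.
\end{proof}

\section{Mixing}\label{sec:mixing}

The following theorem does not use the relation \eqref{eq:self}.

\begin{thm}\label{thm:gle}
Let $u$ satisfy Assumption~\ref{ass}(i). Let $M$ be a $C^2$ covariance whose spectral measure has a density $S$, and suppose that \eqref{eq:bath} holds. Then the stationary solution $(x_t)$ of \eqref{eq:gle} is mixing.
\end{thm}

The plan is to write a dense set of directions in phase space as sums of two parts, one forgotten in the future and one forgotten in the past.

\subsection{Stable and Unstable Directions}
The Cameron--Martin space $\mcH$ of $\zeta$ consists of the real functions $h(t)=\int e^{i\omega t}\hat h(\omega)d\omega$ with $\|h\|_{\mcH}^2=\int|\hat h|^2/S<\infty$. It contains $M$. Since $\int\omega^2S<\infty$, we have $\|R*v\|_{\mcH}\le B\|v\|_{L^1}$. By \eqref{eq:bath}, any Gaussian density $\beta$ and its derivative lie in $\mcH$, and $\|\beta*v\|_{\mcH}\le B\|v\|_{L^2}$. The translates of $e^{-t^2}$ span a dense subspace $\mcH_0$, because the Fourier transform of this function does not vanish.

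We let $X=(a_0,a_1,h)\in\RR^2\times\mcH$ denote the displacement of $(x_0,p_0,\zeta)$ by $(a_0,a_1,h-a_0M)$. Put $U(t)=u''(x_t)$. By \eqref{eq:gle2}, the derivative $\eta(t)=D_Xx_t$ solves
\begin{equation}\label{eq:lin}
\mcL\eta:=\ddot\eta+(U+M(0))\eta-\int_0^tR(t-s)\eta(s)\,ds=h,\qquad\eta(0)=a_0,\quad\dot\eta(0)=a_1 .
\end{equation}
Let $\Gamma(\cdot,t)$ solve $\mcL\Gamma=\delta_t$ with zero data at time $0$. The functions $U$ and $R$ are bounded, so there is a deterministic $c>0$ with
\begin{equation}\label{eq:Gamma}
|\Gamma(s,t)|\le Be^{c|s-t|},\qquad\Gamma(s,t)=0\text{ unless $t$ lies between $0$ and $s$}.
\end{equation}
Fix $\lambda=2c$.

\begin{lem}\label{lem:split}
Every $X^0=(a_0,a_1,h)$ with $h\in\mcH_0$ is a sum $X^++X^-$ of bounded random vectors such that $D_{X^\pm}x_t$ is uniformly bounded for $\pm t>0$ and tends to $0$ as $t\to\pm\infty$.
\end{lem}

\begin{proof}
Define
\[
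\mcB\eta(t)=(U(t)+M(0))\eta(t)-\int_{-\infty}^tR(t-s)\eta(s)\,ds
\]
for $\eta$ with $\|\eta\|_{L^2}$ and $\|e^{-\lambda t}\eta\|_{L^2}$ finite. By Plancherel's theorem and \eqref{eq:bath}, $\mcB$ is bounded in both norms, with a deterministic bound.

Let $\beta$ be the centered Gaussian density with standard deviation $1/\Omega$, and let $\vartheta=\frac12(|t|-\beta*|t|)$. Then $\vartheta''=\delta_0-\beta$, and $\vartheta$ and $\vartheta'$ have Gaussian decay. By scaling, $\|e^{\lambda|t|}\vartheta\|_{L^1}\le B\Omega^{-2}$ for $\Omega\ge\lambda$. Fix $\Omega$ so large that $\eta\mapsto\vartheta*\mcB\eta$ has norm at most $1/2$ in both norms.

We use two kinds of sources:
\[
\sigma=a_0\delta_0'+a_1\delta_0-h1_{(-\infty,0)}\qquad\text{and}\qquad\sigma=\delta_t\quad(t\ne0).
\]
For either, a Neumann series solves
\begin{equation}\label{eq:eta}
\eta=\vartheta*(\sigma-\mcB\eta).
\end{equation}
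Call the solutions $\eta$ and $\eta_t$ respectively. Applying Cauchy--Schwarz to the convolution in \eqref{eq:eta}, in both norms, gives
\begin{equation}\label{eq:bounds}
\|\eta\|_{L^2}\le B,\qquad|\eta(s)|\le B\min(1,e^{\lambda s}),\qquad|\eta_t(s)|\le B\min(1,e^{\lambda(s-t)}).
\end{equation}
For the last bound, translate time by $t$. The constants depend on $U$ only through $\|u''\|_\infty$. Also $\eta(s)\to0$ as $s\to+\infty$, since a convolution of two $L^2$ functions vanishes at infinity.

Differentiating \eqref{eq:eta} twice gives $\ddot\eta+\mcB\eta=\sigma+\beta*(\mcB\eta-\sigma)$. Split the integral in $\mcB$ at time $0$. For either source we find that, away from time $0$,
\begin{equation}\label{eq:control}
\mcL\eta=\sigma+h_\sigma,\qquad h_\sigma:=\beta*(\mcB\eta-\sigma)+R*(\eta1_{(-\infty,0)})\in\mcH .
\end{equation}
Put $X_\sigma=(\eta(0+),\dot\eta(0+),h_\sigma)$.

For the first source, let $X^+=X_\sigma$. It is bounded, by \eqref{eq:eta} and \eqref{eq:bounds}. The jumps of $\eta$ and $\dot\eta$ at $0$ are $a_0$ and $a_1$, so
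\[
X^-:=X^0-X^+=(-\eta(0-),-\dot\eta(0-),h-h_\sigma).
\]
Comparing \eqref{eq:control} with \eqref{eq:lin}, we see that $D_{X^+}x_t=\eta(t)$ for $t>0$ and $D_{X^-}x_t=-\eta(t)$ for $t<0$.
\end{proof}

\subsection{Integration by Parts}
Let $\PP_0$ be the Gaussian measure obtained by replacing the law of $x_0$ by $\mcN(0,1)$. Then $\PP=\varpi(x_0)\PP_0$ with $\varpi$ positive and continuous. Let $D^*$ be the Skorokhod integral, the adjoint of the Malliavin derivative $D$ under $\PP_0$. For a vector field $X$ in the Sobolev space $\mathbb D^{1,2}$ one has \cite[\S1.3]{Nua06}
\begin{equation}\label{eq:skor}
\EE_0(D^*X)^2=\EE_0|X|^2+\EE_0\Tr(DX\circ DX).
\end{equation}
We cannot bound the Hilbert--Schmidt norm of $DX^+$, because $Dx_t$ may grow exponentially. But \eqref{eq:skor} involves only the trace of the square. In that trace, growth forward in time is paired with the faster decay of $\eta_t$ backward in time.

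\begin{lem}\label{lem:dom}
The fields $X^\pm$ belong to the domain of $D^*$.
\end{lem}

\begin{proof}
Since $X^0$ is deterministic, it suffices to treat $X^+$. Repeat its construction with $U1_{[-n,n]}$ in place of $U$. Call the result $X^n$, and keep the notation $\eta,\eta_t$. The bounds \eqref{eq:bounds} are uniform in $n$. The truncated multiplication operators converge strongly, so $X^n\to X^+$ boundedly and pointwise. As $D^*$ is closed, it is enough to bound $\EE_0(D^*X^n)^2$ uniformly in $n$.

Changing $U$ by $\Delta U$ has, to first order, the same effect on \eqref{eq:eta} and \eqref{eq:control} as adding the source $-\eta\,\Delta U$. Writing $X_t=X_{\delta_t}$, we obtain
\[
DX^n=-\int_{-n}^n\eta(t)\,u'''(x_t)\;X_t\otimes Dx_t\,dt .
\]
For fixed $n$ this has bounded trace norm, so $X^n\in\mathbb D^{1,2}$. Moreover
\[
|\Tr(DX^n\circ DX^n)|\le B\iint_{-n<t<s<n}|\eta(s)\eta(t)|\;|D_{X_t}x_s|\;|D_{X_s}x_t|\,ds\,dt .
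\]
The truncation does not affect \eqref{eq:lin} on $[-n,n]$, and $\eta_t$ and $\dot\eta_t$ have no jump at $0$. So \eqref{eq:control} gives
\[
D_{X_t}x_s=\eta_t(s)-\Gamma(s,t)\qquad(|s|,|t|\le n).
\]

Suppose that $t<s$ and $s>0$. Then $\Gamma(t,s)=0$. By \eqref{eq:Gamma} and \eqref{eq:bounds}, $|D_{X_s}x_t|\le Be^{-\lambda(s-t)}$ and $|D_{X_t}x_s|\le Be^{c(s-t)}$. This region contributes at most
\[
B\iint|\eta(s)\eta(t)|e^{-c|s-t|}\,ds\,dt\le B\|\eta\|_{L^2}^2 .
\]
Suppose instead that $t<s<0$. Then $\Gamma(s,t)=0$, and the integrand is at most $Be^{\lambda(s+t)+c(s-t)}$, which is integrable over this region. Now apply \eqref{eq:skor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gle}]
Let $\mathcal X\subset L^2(\PP)$ consist of the functions of the path $(x_t)$. The maps $\Theta_t\Psi=\Psi\circ\Phi_t$ form a unitary group on $\mathcal X$. Let $\mathcal X_0$ be the set of $\Psi$ with $\langle\Theta_t\Psi,\Psi\rangle\to0$ as $|t|\to\infty$. This condition is equivalent to $\Theta_t\Psi\to0$ weakly as $t\to+\infty$, and also to the same as $t\to-\infty$. To see this, test against the vectors $\Theta_s\Psi$ and against their orthogonal complement. In particular $\mathcal X_0$ is a closed subspace.

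Let $G$ be a smooth bounded function of $x_0$, $p_0$ and finitely many values of $\zeta$, with bounded derivatives and compact support in $x_0$. For $X^\pm$ as in Lemma~\ref{lem:split}, Lemma~\ref{lem:dom} shows that
\[
Z^\pm=\frac{D^*(GX^\pm)}{\varpi(x_0)}=\frac{G\,D^*X^\pm-D_{X^\pm}G}{\varpi(x_0)}
\]
lies in $L^2(\PP)$. If $\Psi=\phi(x_{t_1},\dots,x_{t_l})$ with $\phi\in C^1_b$, then by Lemma~\ref{lem:split} and bounded convergence,
\[
\EE[Z^\pm\,\Theta_t\Psi]=\EE_0[G\,D_{X^\pm}(\Theta_t\Psi)]\longrightarrow0\qquad(t\to\pm\infty).
\]
Such $\Psi$ are dense in $\mathcal X$. So the projections of both $Z^+$ and $Z^-$ onto $\mathcal X$ lie in $\mathcal X_0$.

Now let $\Psi\in\mathcal X$ be orthogonal to $\mathcal X_0$. Then
\[
\EE_0[\Psi\,D^*(GX^0)]=\EE[\Psi(Z^++Z^-)]=0
\]
for every $G$. Thus the weak derivative of $\Psi$ along $X^0$ vanishes, and $\Psi$ is almost surely invariant under translation by multiples of $X^0$. These directions form a dense subspace of the Cameron--Martin space of $\PP_0$. By the Gaussian zero--one law, $\Psi$ is constant. Hence $\mathcal X_0$ contains every function of mean zero, which is mixing.
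\end{proof}

\section{Error Bounds}\label{sec:error}

We return to the self-consistent process of Proposition~\ref{prop:limit}. The first task is to identify the atom $r_\infty$.

\begin{lem}\label{lem:plateau}
We have $r_\infty\ge r_+$.
\end{lem}

\begin{proof}
For $a>0$ let $\kappa(\omega)=a^2/(a^2+\omega^2)$, $\bar C(a)=\int\kappa\,d\mu$ and $\bar M(a)=\int\kappa\,d\nu$. With $\alpha=\omega^2/a^2$ and $\alpha'=\omega'^2/a^2$,
\[
\frac{\kappa(\omega+\omega')+\kappa(\omega-\omega')}2=\frac{1+\alpha+\alpha'}{(1+\alpha+\alpha')^2-4\alpha\alpha'}\ge\kappa(\omega)\kappa(\omega'),
\]
with strict inequality if $\omega\omega'\ne0$. The measure $\mu$ is symmetric and is not concentrated at $0$. So \eqref{eq:nu} and $c_K>0$ give
\begin{equation}\label{eq:jensen}
\bar M(a)>\xi'(\bar C(a)).
\end{equation}

We claim that $\bar C(a)\ge\psi(\bar M(a))$. Let $\mathcal A$ be the generator of $\Psi\mapsto\Psi\circ\Phi_t$ on $L^2(\PP)$. By the spectral theorem,
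\begin{equation}\label{eq:var}
r_0-\bar C(a)=\min_\Psi\big(\|x_0-\Psi\|^2+a^{-2}\|\mathcal A\Psi\|^2\big).
\end{equation}
Put
\[
w=\int\tfrac a2e^{-a|s|}\big(\zeta_s+M(s)x_0\big)\,ds=\bar M(a)x_0+\sqrt{v_1}\,Z,\qquad v_1=\int\kappa^2d\nu,
\]
where $Z$ is a standard Gaussian independent of $x_0$. The definition of $\Phi_t$ gives $\mathcal Aw=\int\frac a2e^{-a|s|}\dot\zeta_s\,ds$, with the derivative taken in mean square. This is a Gaussian variable, independent of $(x_0,Z)$ by symmetry. Its variance is $a^2v_2$, where $v_2=\int\kappa(1-\kappa)d\nu$. Note that $v_1+v_2=\bar M(a)$.

Let $g(y)=\EE(x\mid y)$ for the scalar channel with $\gamma=\bar M(a)$. Let $Z'$ be a further standard Gaussian, and put $g_1(w)=\EE_{Z'}g(w+\sqrt{v_2}Z')$. Then
\begin{align*}
r_0-\psi(\bar M(a))&=\EE(x_0-g_1(w))^2+\EE\Var_{Z'}g(w+\sqrt{v_2}Z')\\
&\ge\EE(x_0-g_1(w))^2+v_2\,\EE g_1'(w)^2 ,
\end{align*}
where we bounded the variance below by the squared covariance with $Z'$. The last line is the value of the functional in \eqref{eq:var} at $\Psi=g_1(w)$. This proves the claim.

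With \eqref{eq:jensen}, we get $\bar C(a)>\psi(\xi'(\bar C(a)))$, so $\bar C(a)\ne r_+$ for every $a$. But $\bar C$ is continuous, and it tends to $r_0>r_+$ as $a\to\infty$ and to $r_\infty$ as $a\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Put $\gamma=\xi'(r_\infty)$. By Proposition~\ref{prop:spec}, $\zeta=\sqrt\gamma Z+\zeta^\circ$, where $Z$ is a standard Gaussian and $\zeta^\circ$ is independent of $Z$ with spectral density $S$. Let $y=\gamma x_0+\sqrt\gamma Z$. Then \eqref{eq:gle} is the same equation with kernel $M-\gamma$, noise $\zeta^\circ$ and potential
\[
u_y(x)=u(x)+\tfrac12\gamma x^2-yx .
\]
Given $y$, the law of $x_0$ is proportional to $e^{-u_y}$, and $(p_0,\zeta^\circ)$ is independent of $(x_0,y)$. So Theorem~\ref{thm:gle} applies conditionally on $y$. A product of $m$ mixing systems is mixing. Hence, for $m$ independent copies and bounded $f$,
\[
\EE[f(x_0)f(x_t)]\longrightarrow Q_f(\gamma).
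\]
This extends to $f\in L^2(\rho^{\otimes m})$ by stationarity and density.

Take $f(x)=x$. Since $C(t)\to r_\infty$ by the Riemann--Lebesgue lemma, $r_\infty$ solves \eqref{eq:se}. By Lemma~\ref{lem:plateau}, $r_\infty=r_+$.

The theorem now follows from Proposition~\ref{prop:limit} and Lemma~\ref{lem:conc}. The passage to the limit $d\to\infty$ extends from bounded continuous $f$ to $L^2$, because the first $m$ coordinates of $q_t$ have law $\rho^{\otimes m}$ for all $d$ and $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Stationarity gives $\EE(\widehat I\mid Y)=I$, so $\EE(\widehat I-I)^2+\EE I^2=\EE\widehat I^{\,2}$. Expanding the square and applying Theorem~\ref{thm:mix} gives the identity in \eqref{eq:exact}.

For the inequality, we build estimators that follow the state evolution. Call $(\theta,r)$ \emph{attainable} if the following holds for any sets $A$ of coordinates with $|A|/d\to\theta$. From the data with all indices in $A$, one can compute $e\in\RR^A$ such that $e\cdot q^*_A/d\to r$ and $|e|^2/d\to r$ in probability. The pair $(\theta,0)$ is attainable, with $e=0$.

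Given such an $e$ and $i\notin A$, take the entries of $Y$ with one index equal to $i$ and the others in $A$. Pair them with $\Lambda(e)$, where $\Lambda$ is defined for $A$ as in \eqref{eq:Lambda}. This produces
\begin{equation}\label{eq:channel}
y_i=\xi'(e\cdot q_A^*/d)\,q_i^*+\sqrt{\xi'(|e|^2/d)}\,Z_i ,
\end{equation}
where the $Z_i$ are independent standard Gaussians, independent of $(q^*,e)$. In the limit this is the scalar channel with $\gamma=\xi'(r)$.

Suppose that $((1-1/N)\theta,r)$ is attainable. Split a set of about $\theta d$ coordinates into $N$ nearly equal blocks. For each block, let $A$ be the union of the other blocks, and estimate each coordinate in the block by the scalar posterior mean at $y_i$. By the law of large numbers in each block, $(\theta,\theta\psi(\xi'(r)))$ is attainable.

Apply this $n$ times and let $N\to\infty$. We obtain attainable pairs $(1,r)$ with $r$ arbitrarily close to the $n$th iterate of $\psi\circ\xi'$ at $0$. These iterates increase to $r_-$.

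Finally, use \eqref{eq:channel} with $A=\{m+1,\dots,d\}$. For bounded $f$, let $g(y)=\EE(f(x)\mid y)$ at $\gamma=\xi'(r)$. Since $I=\EE(f(q^*)\mid Y)$,
\[
\EE I^2\ge2\,\EE[f(q^*)g(y_1,\dots,y_m)]-\EE g(y_1,\dots,y_m)^2\longrightarrow Q_f(\xi'(r)).
\]
Let $r\to r_-$, and approximate a general $f$ in $L^2$.
\end{proof}

\begin{rem}
On $\mcG$, the vector field in \eqref{eq:ham} has size $O(\sqrt d)$ and a bounded Lipschitz constant near the trajectory. So the leapfrog scheme with a small step $\eps$ stays within $B\eps\sqrt d$ of it over a fixed time. Suppose that $r_-=r_+$, and let $\delta>0$. For all large $d$, one posterior sample and a number of gradient evaluations independent of $d$ then give the posterior mean to accuracy $\delta\sqrt d$, with probability at least $1-\delta$.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Multimodal Priors}
Let $\rho$ be any finite mixture of Gaussians with a common variance. It satisfies Assumption~\ref{ass}(i), however far apart the components are. Let $\xi=\eps\xi_0$, where $\xi_0$ satisfies Assumption~\ref{ass}(ii). Since $\psi'$ is bounded, $\psi\circ\xi'$ is a contraction of $[0,r_0]$ for all small $\eps>0$, and Theorem~\ref{thm:error} gives ergodicity.

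At $\eps=0$ the conclusion is false. Each coordinate conserves its own energy, and if $u$ has several wells, a coordinate stays in one of them forever with positive probability. Thus an arbitrarily weak coupling of this kind lets the coordinates thermalize one another and cross barriers of any fixed height.

\subsection{The Gaussian Prior}
For $\rho=\mcN(0,1)$ we have $\psi(\gamma)=\gamma/(1+\gamma)$, and \eqref{eq:se} becomes $(1-r)\xi'(r)=r$. Suppose that $K=3$, $c_1>0$ and $3c_3\le2c_2$. Then $(1-r)\xi'(r)-r$ is concave on $[0,1]$, positive at $0$ and negative at $1$. The fixed point is unique, so one trajectory is ergodic in the sense of Theorem~\ref{thm:error}, however large the coefficients are.

\subsection{Positive Curvature without Ergodicity}

\begin{prop}
Let $\rho=\mcN(0,1)$, $\xi(r)=r^2/4+3r^K$ and $f(x)=x$. For all large $K$,
\[
\lim_{T\to\infty}\lim_{d\to\infty}\EE(\widehat I-I)^2=r_+>1-1/K .
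\]
\end{prop}

\begin{proof}
At $r=1-1/K$ we have $(1-r)\xi'(r)\ge3r^{K-1}>3/e>r$, so $r_+>1-1/K$. By \eqref{eq:exact}, it remains to show that $\EE I^2\to0$. We have $\EE I^2=\EE[q\cdot q^*]/d$, where $q$ is an independent posterior sample.

For large $K$,
\begin{equation}\label{eq:second}
\xi(r)+\tfrac12\log(1-r^2)<0\qquad(0<|r|<1).
\end{equation}
Indeed, $r^2/4\le-\frac14\log(1-r^2)$. Also $3|r|^K<-\frac14\log(1-r^2)$: this is clear if $1-r^2\le e^{-12}$, and it holds elsewhere once $K$ is large.

Let $\ell(q)=\exp(Y\cdot F(q)-\frac12|F(q)|^2)$ and $\mathcal Z=\int\ell\,d\rho^{\otimes d}$. Then
\[
\EE[1/\mathcal Z]=1,\qquad\EE(\ell(q)\mid q^*)=e^{d\xi(q\cdot q^*/d)}\quad\text{for fixed }q.
\]
Both $|q|^2/d$ and $|q^*|^2/d$ tend to $1$. Let $E$ be the event that they lie within $\delta$ of $1$ and that $|q\cdot q^*|\ge\eps d$. Separating the case $\mathcal Z<e^{-\delta d}$ gives
\[
\PP(E)\le e^{-\delta d}+e^{\delta d}\iint_Ee^{d\xi(q\cdot q^*/d)}\,d\rho^{\otimes d}(q)\,d\rho^{\otimes d}(q^*).
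\]
The cosine of the angle between two independent Gaussian vectors has density proportional to $(1-r^2)^{(d-3)/2}$. By \eqref{eq:second}, the right side tends to $0$ if $\delta$ is small. So $q\cdot q^*/d\to0$ in probability, and in mean by uniform integrability.
\end{proof}

In this example the posterior mean is negligible, while the trajectory stays close to its starting point. By Proposition~\ref{prop:curv}, the curvatures measured along it in random planes nevertheless concentrate at $\varkappa/d^2>0$, as they do in the ergodic examples. Positivity of that measurement, the diagnostic proposed in \cite{HRS14}, therefore does not tell the two behaviours apart.

\section{Conclusions and Open Problems}

For the posteriors considered here, started in equilibrium, a single geodesic of the Jacobi metric computes local expectations in high dimensions whenever the state evolution has one fixed point. The other coordinates supply the randomness that HMC ordinarily obtains by redrawing the momentum. Several questions remain.

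\begin{itemize}
\item Hopf's argument gives no rate. How fast does $C(t)$ approach $r_+$, and for how long, as a function of $d$, does the limit describe the finite system?
\item The observation of order $K\ge3$ is used to spread the noise over all frequencies. Can the nonlinearity of the prior or of the likelihood do this alone, as in rank-one matrix estimation or logistic regression?
\item Our trajectory starts from the posterior. What does it compute when started at the mode of the prior, as in \cite{HRS14}, or at the output of a message passing algorithm?
\item Is there a geometric quantity, computable along one trajectory, that detects the failure of ergodicity?
\end{itemize}

\end{document}
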